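# The convergence rate of regularized learning with many players: From geometric rates to a Cantor exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Giannou, Vlatakis-Gkaragkounis and Mertikopoulos showed that, in a fixed finite game, regularized learning converges locally to a strict Nash equilibrium at a rate that is the same for full and for bandit information. We show that this cannot be made uniform in the number of players, and we determine the uniform rate in a simple example.

The example is a chain in which each player wants to match their predecessor. All players start with the same sufficiently large score margin in favor of the equilibrium, and they use polynomial step-size and exploration schedules. With full information, the known rate holds for chains of every length. With bandit feedback, or with oracle-based feedback and a steep regularizer, a player's expected distance to equilibrium, in the worst case over chain lengths, is
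$$\exp\!\big(-\Theta\big((\log\log\tau_n)^{\log 2/\log 3}\big)\big),$$
where $\tau_n$ is the sum of the step sizes. A chain of $N$ players then converges only when $\tau_n=2^{(1+o(1))N}$, with high probability. If matching on the equilibrium action pays more than matching on the other action, the uniform rate is polynomial in $\tau_n$. If it pays less, there is no uniform convergence.

## 1 Introduction

A player who learns from sampled payoffs will sometimes make mistakes, even close to equilibrium. In a small game, a long run of mistakes is unlikely. In a large game it is bound to happen somewhere, and it changes what other players observe. This raises a basic question: *Does uncertainty affect the speed at which a large population learns a strict Nash equilibrium?*

For a fixed game, Giannou, Vlatakis-Gkaragkounis and Mertikopoulos [9] showed that it does not. Their "follow the generalized leader" (FTGL) template contains "follow the regularized leader" (FTRL), its optimistic version and mirror-prox, with full, oracle-based or bandit feedback. If the initial scores favor a strict equilibrium by a large enough margin, then with high probability the distance to it is $\mathcal O(\phi(d-c\tau_n))$. Here $\tau_n$ is the sum of the step sizes, and the rate function $\phi$ is determined by the regularizer. Thus exponential weights with a constant step size converges geometrically, and Euclidean regularization converges in finitely many rounds.

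The required margin depends on the game. The experiments of [9] include a game with a thousand players, and one might hope that the number of players is irrelevant when each has few actions, few neighbors and a fixed incentive not to deviate.

**Our contributions.** We show that this hope fails, even with two actions and one neighbor per player. We study a chain in which a player earns $1$ for matching their predecessor on the equilibrium action, $w$ for matching on the other action, and $0$ otherwise. The initial margin is any sufficiently large constant, independent of the number of players $N$. The schedules and regularizers are those of [9].

With full information, the rate of [9] holds uniformly in $N$. With bandit feedback, or with oracle-based feedback and a steep regularizer, we prove the following.

1. For $w=1$, the uniform rate is $\exp(-\Theta((\log\log\tau_n)^{\kappa}))$, where $\kappa=\log2/\log3$ is the dimension of the middle-thirds Cantor set. This is slower than every power of $1/\log\tau_n$.
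2. For $w=1$, the whole chain converges when $\tau_n=2^{(1+o(1))N}$, with high probability.
3. For $w<1$, the uniform rate is $\tau_n^{-\Theta(1)}$. For $w>1$, convergence is not uniform in $N$.

None of these three statements depends on the regularizer, except through constants. The roles of feedback and regularization are therefore the reverse of those in a fixed game. We also show that a margin polylogarithmic in $N$ restores the rate of [9]. For $w=1$, bandit feedback and step sizes $\propto n^{-p}$ with $p<1$, a power of $\log N$ is necessary.

**Related work.** Convergence to strict equilibria under uncertainty was studied in [6, 8]. The rates of [9] have since been extended to sets closed under better replies [2] and to quantized payoffs [11], and accelerated by momentum [10]. These results concern a fixed game.

The closest lower bound is due to Wu, Xu and Yao [15]. They show that dual averaging can need exponentially many rounds in a dominance-solvable game, because reversing a score takes time proportional to the time already elapsed. We use the same inertia, which also drives the lower bounds of [1, 3]. Those bounds hold already with exact payoff vectors. Ours start inside the basin of a strict equilibrium, where learning with exact payoff vectors is fast, so the slowdown is caused entirely by the feedback. We know of no earlier separation of this kind. The case $w>1$ is an analogue of the contagion of risk-dominant actions [12].

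The exponent $\kappa$ has precedents outside game theory. In one-dimensional coarsening models, the shortest domain disappears first [4, 14]. Zhang, Zhao, Devakul and Huse [16] argued, heuristically and numerically, that the rare regions of such a model are Cantor sets of dimension $\kappa$. Our lower bound realizes their picture in a learning process. Our upper bound adapts the multiscale contour counting of [5, 7], together with the inequality that bounds the dimension of a Cantor set by its thickness [13]. The proofs do not rely on theorems from these papers.

## 2 Preliminaries

**The imitation chain.** Fix $w>0$. The game $\Gamma_N(w)$ has players $i=1,\dots,N$, each with actions $\{+,-\}$. With the convention $\alpha_0=+$, the payoffs are
$$u_i(\alpha)=\mathbb 1\{\alpha_i=\alpha_{i-1}=+\}+w\,\mathbb 1\{\alpha_i=\alpha_{i-1}=-\}.$$

**Nash equilibrium.** Iterated elimination of strictly dominated actions leaves only $x^*=(+,\dots,+)$. This is the unique Nash equilibrium, and it is strict. The incentives near $x^*$ do not weaken with $N$: action $+$ is better by at least $1/2$ whenever the predecessor plays $-$ with probability at most $1/(2+2w)$.

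## 3 Regularized learning

With two actions, the state of player $i$ in round $n$ is the difference $z_{i,n}$ between the scores of $+$ and $-$. The template of [9] becomes
$$z_{i,1}=M,\qquad z_{i,n+1}=z_{i,n}+\gamma_n\Delta_{i,n}. \tag{FTGL}$$
Here $M$ is the *initial margin* and $\Delta_{i,n}$ is a signal of the payoff difference. We take $\gamma_n=\gamma n^{-p}$ with $\gamma>0$ and $p\in[0,1]$, and write
$$\tau_n=\sum_{k\le n}\gamma_k,\qquad t_n=M+\tau_{n-1}.$$

**3.1. The choice map.** The players share a kernel $\theta$ that is continuous on $[0,1]$ and twice differentiable on $(0,1]$, with $\inf\theta''>0$. It is *steep* if $\theta'(0^+)=-\infty$. The entropic kernel $x\log x$ is steep, and the Euclidean kernel $x^2/2$ is not. The rate function of [9] is $\phi(s)=(\theta')^{-1}(s)$ for $\theta'(0^+)<s\le\theta'(1)$, and $\phi(s)=0$ for $s\le\theta'(0^+)$.

The strategy $X_{i,n}$ puts probability $\psi(z_{i,n})$ on $-$, where
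$$\psi(z)=\operatorname*{arg\,min}_{x\in[0,1]}\{zx+\theta(x)+\theta(1-x)\}.$$
Hence $\|X_{i,n}-x_i^*\|_1=2\psi(z_{i,n})$. The function $\psi$ is nonincreasing, satisfies $\psi(-z)=1-\psi(z)$, and is positive if $\theta$ is steep. For $z>0$,
$$\psi(z)\le \frac{4\max|\theta|}{z},\qquad \psi(z)\le\phi(\theta'(1)-z). \tag{1}$$
The first bound follows by comparison with $x=0$, and the second from the first-order condition.

**3.2. The feedback model.** In round $n$, player $i$ draws an action $\alpha_{i,n}$ using independent private randomness. It equals $-$ with probability
$$\hat x_{i,n}=(1-\varepsilon_n)\,\psi(z_{i,n}+\gamma_nW_{i,n})+\varepsilon_n/2 .$$
The look-ahead term $W_{i,n}$ specifies the algorithm:

- For FTRL, $W_{i,n}=0$.
- For optimistic FTRL, $W_{i,n}=\Delta_{i,n-1}$, with $\Delta_{i,0}=0$.
- For mirror-prox, $W_{i,n}$ is the signal from a preliminary play of round $n$, made without look-ahead.

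All our results hold for each of the three. Let $g_{i,n}=1$ if $\alpha_{i-1,n}=+$, and $g_{i,n}=-w$ otherwise.

**Model 1** (Full information). Here $\varepsilon_n=0$ and $\Delta_{i,n}=1-(1+w)\hat x_{i-1,n}$, with $\hat x_{0,n}=0$.

**Model 2** (Oracle-based feedback). Here $\varepsilon_n=0$ and $\Delta_{i,n}=g_{i,n}$.

**Model 3** (Bandit feedback). Here $\varepsilon_n=\varepsilon_1n^{-r}$ with $\varepsilon_1\in(0,1]$ and $r\in(0,1/2)$. Players use the importance-weighted estimator
$$\Delta_{i,n}=\frac{\mathbb 1\{\alpha_{i,n}=\alpha_{i-1,n}=+\}}{1-\hat x_{i,n}}-w\,\frac{\mathbb 1\{\alpha_{i,n}=\alpha_{i-1,n}=-\}}{\hat x_{i,n}}.$$

We call the feedback *noisy* in Model 3 with any kernel, and in Model 2 with a steep kernel. In Model 2 with a non-steep kernel and large $M$, nobody ever plays $-$, so the process coincides with Model 1.

## 4 Analysis & Results

**4.1. Statement and discussion of the main results.** Throughout, $M\ge M_0$, where $M_0$ depends only on $w$, the kernel and the schedules. The positive constants $c,C,n_0$ below may also depend on $M$, but never on $N$ or $i$. We write
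$$\mathcal E_{i,n}=\mathbb E\,\|X_{i,n}-x_i^*\|_1,\qquad \kappa=\log2/\log3 .$$

We first record what the rate of [9] looks like in this game.

**Proposition 1.** *Let $w>0$ and $M\ge M_0$, and consider the bound*
$$\max_{i\le N}\|X_{i,n}-x_i^*\|_1\le 2\phi\big(\theta'(1)-t_n/4\big). \tag{2}$$

1. *With full information, (2) holds for all $N$ and $n$.*
2. *With noisy feedback and fixed $N$, (2) almost surely holds for all large $n$. It holds for all $n$ with probability at least $1-N\exp(-M^\chi)$, where $\chi>0$ does not depend on $M$ or $N$.*

Our main result gives the rate when $M$ is fixed and $N$ is arbitrary.

**Theorem 1.** *Let $w=1$, let the feedback be noisy, and fix $M\ge M_0$. For $n\ge n_0$,*
$$\exp\big(-C(\log\log\tau_n)^{\kappa}\big)\;\le\;\mathcal E_{i,n}\;\le\;\exp\big(-c(\log\log\tau_n)^{\kappa}\big).$$
*The upper bound holds for all players. The lower bound holds for all players $i\ge C\log\tau_n$.*

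In particular, the population average of $\mathcal E_{i,n}$ has this rate as long as $\tau_n\le e^{N/(2C)}$. Conditioning on convergence, as in [9], changes nothing, because every finite chain converges almost surely.

Next fix a tolerance $\epsilon\in(0,1)$. For a non-steep kernel we also allow $\epsilon=0$. Let $n_N^*$ be the last round in which some player has $\|X_{i,n}-x_i^*\|_1>\epsilon$, with $n_N^*=1$ if there is none.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$N^{-1}\log_2\tau_{n_N^*}\longrightarrow1\quad\text{in probability as }N\to\infty .$$
*With bandit feedback and $p<1$, this remains true if $M$ depends on $N$ and $M_0\le M\le(\log N)^{(1-p)/6}$.*

For example, take the Euclidean kernel and a constant step size. The strategies $X_{i,1}$ are then exactly at equilibrium, and with full information they never move. With bandit feedback they leave, and they return for good after $2^{(1+o(1))N}$ rounds.

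The loss of uniformity is not confined to $w=1$.

**Theorem 3.** *Let the feedback be noisy, and fix $M\ge M_0$.*

1. *If $w<1$, then $\tau_n^{-C}\le\mathcal E_{i,n}\le\tau_n^{-c}$ for $n\ge n_0$. The upper bound holds for all players, and the lower bound for all $i\ge C\log\tau_n$.*
2. *If $w>1$, then $\mathcal E_{i,n}\to2$ as $n\to\infty$, uniformly over all $N$ and $i$ with $C\log\tau_n\le i\le N$.*

*Remark 4.1.* These results do not contradict [9], where the margin may depend on the game. They show that this dependence cannot be removed under uncertainty, although it can be removed in the same games under full information.

**4.2. Sketch of proof and main techniques.** This subsection is an informal guide to the case $w=1$. Complete proofs are in the appendices.

**Step 1.** Let round $n$ occupy the time interval $[t_n,t_{n+1})$, and count $[0,M)$ as time spent playing $+$. Up to lower-order errors, each player chooses the action that their predecessor has used for the majority of the time so far.

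**Step 2.** Suppose a player uses $-$ exactly during $[A,B]$. The next player then uses it during $[2A,2(B-A)]$. The ratio $B/A$ drops by one, so a run of mistakes of logarithmic length $\ell=\log_2(B/A)$ passes through about $2^\ell$ players. It survives until a time that is doubly exponential in $\ell$.

**Step 3.** By symmetry, the same law erodes the gap between two runs. Two runs therefore merge if, on the logarithmic scale, the gap is shorter than both. Two runs of length $\ell$ can thus produce one of length almost $3\ell$. So $2^m$ players who err early, placed in a Cantor pattern, create a run of length of order $3^m$. This gives the lower bound.

**Step 4.** Conversely, we group the unreliable players into clusters that are too far apart to merge. A cluster of size $k$ has length $\mathcal O(k^{1/\kappa})$, and there are only exponentially many shapes of size $k$. This gives the upper bound.

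## 5 Concluding remarks

Cumulative scores make a strict equilibrium robust to noise in a fixed game. In a long chain, the same memory passes early mistakes from player to player on ever longer time scales. The rate of [9] then survives under noisy feedback if the initial margin is a large enough power of $\log N$, while a constant margin gives the rates of Theorems 1 and 3. Our proofs need this constant to be large. Whether Theorem 1 holds for every $M>0$ remains open.

## References

[1] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[2] V. Boone, P. Mertikopoulos. The equivalence of dynamic and strategic stability under regularized learning in games. NeurIPS, 2023.

[3] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631, 2024.

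[4] J. Carr, R. Pego. Self-similarity in a coarsening model in one dimension. Proc. R. Soc. Lond. A, 1992.

[5] M. Cassandro, P. A. Ferrari, I. Merola, E. Presutti. Geometry of contours and Peierls estimates in $d=1$ Ising models with long range interactions. J. Math. Phys., 2005.

[6] J. Cohen, A. Héliou, P. Mertikopoulos. Learning with bandit feedback in potential games. NeurIPS, 2017.

[7] J. Fröhlich, T. Spencer. The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy. Comm. Math. Phys., 1982.

[8] A. Giannou, E. V. Vlatakis-Gkaragkounis, P. Mertikopoulos. Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. COLT, 2021.

[9] A. Giannou, E. V. Vlatakis-Gkaragkounis, P. Mertikopoulos. The convergence rate of regularized learning in games: From bandits and uncertainty to optimism and beyond. NeurIPS, 2021.

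[10] K. Lotidis, A. Giannou, P. Mertikopoulos, N. Bambos. Accelerated regularized learning in finite $N$-person games. arXiv:2412.20365, 2024.

[11] K. Lotidis, P. Mertikopoulos, N. Bambos. Learning in games with quantized payoff observations. arXiv:2209.04926, 2022.

[12] S. Morris. Contagion. Rev. Econ. Stud., 2000.

[13] J. Palis, F. Takens. *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations.* Cambridge University Press, 1993.

[14] A. D. Rutenberg, A. J. Bray. Phase-ordering kinetics of one-dimensional nonconserved scalar systems. Phys. Rev. E, 1994.

[15] J. Wu, H. Xu, F. Yao. Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms. COLT, 2022.

[16] L. Zhang, B. Zhao, T. Devakul, D. A. Huse. Many-body localization phase transition: A simplified strong-randomness approximate renormalization group. arXiv:1603.02296, 2016.

## A Martingale estimates

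The feedback is noisy unless stated otherwise. We increase $M_0\ge1$ finitely many times. In this appendix, constants do not depend on $M$.

The trajectory of player $i$ does not depend on later players, so we construct all the games on one infinite chain. Let $\mathcal G_i$ be generated by the private randomness of players $1,\dots,i$ over *all* rounds. Given $\mathcal G_{i-1}$, player $i$ faces a fixed sequence of actions.

We use the maximal Azuma–Hoeffding inequality: if a martingale starts at $0$ and its increments are bounded by constants $c_k$, then its absolute value reaches $s$ within $n$ steps with probability at most $2\exp(-s^2/(2\sum_{k\le n}c_k^2))$.

Put $r=0$ in Model 2, so that $|\Delta_{i,n}|,|W_{i,n}|\le Cn^r$ in both models. There is $b\in(1/2,1)$ such that
$$\Big(\sum_{k\le n}\gamma_k^2k^{2r}\Big)^{1/2}+\sum_{k\le n}\gamma_k\varepsilon_k\le Ct_n^b. \tag{A.1}$$
For $p=1$ both sums converge. For $p<1$ both terms grow with a smaller exponent than $\tau_n\asymp n^{1-p}$, because $r<1/2$, and $r>0$ whenever $\varepsilon_k\ne0$. Fix $a\in(b,1)$.

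For $J\subseteq[0,\infty)$, let $|J|_t$ be the Lebesgue measure of $J\cap[0,t]$. Set $D_0=\varnothing$ and, for $i\ge1$,
$$D_i=\bigcup_{n:\ \alpha_{i,n}=-}[t_n,t_{n+1}),\qquad G_i(t)=t-(1+w)|D_{i-1}|_t,$$
$$P_i^\pm=\{t\ge M:\ \pm G_i(t)\ge t^a/2\}.$$
Then $G_i(t_n)=M+\sum_{k<n}\gamma_kg_{i,k}$ is the score difference without estimation error, and $P_i^\pm$ is the set of times at which action $\pm$ is clearly ahead. The times at which player $i$ disobeys a clear leader are
$$O_i^+=P_i^+\cap D_i,\qquad O_i^-=P_i^-\setminus D_i .$$

**Definition.** For $T\ge M$, player $i$ is *$(\pm,T)$-reliable* if

- $|O_i^\pm\cap[T,\infty)|_t\le t^a/(2+2w)$ for all $t\ge0$, and
- $\pm(z_{i,n}-G_i(t_n))\ge-t_n^a/4$ whenever $t_n\ge T$.

**Lemma A.1.** *There is $\chi>0$ such that the following hold for $M\ge M_0$, conditionally on $\mathcal G_{i-1}$.*

*(a) For $T\ge M$, player $i$ is both $(+,T)$- and $(-,T)$-reliable with probability at least $1-\exp(-T^\chi)$.*

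*(b) For $\beta\ge1$ there is a deterministic $\pi=\pi(\beta,M)>0$ such that, with probability at least $\pi$, player $i$ is $(-,M)$-reliable and $[M,\beta M]\subseteq D_i$. In Model 3 with $p<1$, we may take $\log(1/\pi)\le C_\beta M^{2/(1-p)}$.*

*Proof.* (a) Let $\lambda_k^\pm\le\gamma_k$ be the measure of $P_i^\pm\cap[T,\infty)\cap[t_k,t_{k+1})$. These weights are $\mathcal G_{i-1}$-measurable. Given $\mathcal G_{i-1}$, the processes
$$\xi_n=z_{i,n}-G_i(t_n)=\sum_{k<n}\gamma_k(\Delta_{i,k}-g_{i,k}),\qquad \zeta_n^\pm=\sum_{k<n}\lambda_k^\pm\big(\mathbb 1\{\alpha_{i,k}=-\}-\hat x_{i,k}\big)$$
are martingales with increments bounded by $C\gamma_kk^r$.

Put $a'=(a+b)/2$. For each $m\ge0$, apply the maximal inequality at level $(2^mT)^{a'}$ to the rounds with $t_n\le2^{m+1}T$, and use (A.1). Outside an event of probability at most $6\sum_m\exp(-c(2^mT)^{a-b})\le\exp(-T^\chi)$,
$$|\xi_n|,\ |\zeta_n^\pm|\le t^{a'}\quad\text{whenever }t\ge\max\{T,t_n\}. \tag{A.2}$$
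For large $M_0$, this gives the second condition of reliability.

Now let $s\in P_i^+\cap[T,\infty)$ lie in round $k$. We have $|G_i(s)-G_i(t_k)|\le C$, and $|\gamma_kW_{i,k}|\le Cs^b$ by (A.1). Hence
$$z_{i,k}+\gamma_kW_{i,k}\ge s^a/2-s^{a'}-Cs^b\ge s^a/4,$$
and (1) gives $\hat x_{i,k}\le Cs^{-a}+\varepsilon_k$. If $t\ge T$ lies in round $n$, it follows that
$$|O_i^+\cap[T,\infty)|_t\le\gamma+\zeta_n^++\sum_{k<n}\lambda_k^+\hat x_{i,k}\le\gamma+t^{a'}+Ct^{1-a}+Ct^b\le\frac{t^a}{2+2w}.$$
In the same way, $1-\hat x_{i,k}\le Cs^{-a}+\varepsilon_k$ when $s\in P_i^-\cap[T,\infty)$ lies in round $k$, and
$$|O_i^-\cap[T,\infty)|_t\le\gamma-\zeta_n^-+\sum_{k<n}\lambda_k^-(1-\hat x_{i,k})\le\frac{t^a}{2+2w}.$$

(b) Let $n_1$ be the last round with $t_{n_1}\le\beta M$. The probability that $\alpha_{i,k}=-$ for all $k\le n_1$ is at least $\prod_{k\le n_1}(\varepsilon_k/2)$ in Model 3. In Model 2 with a steep kernel, it is at least $\psi(\beta M+\gamma)^{n_1}>0$. Call this lower bound $2\pi$, and condition on the event.

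A player who plays $-$ has $\Delta_{i,k}\le g_{i,k}$. So the first $n_1$ increments of $\xi$ are nonpositive, and those of $\zeta^-$ are nonnegative. The proof of $(-,M)$-reliability used only the upper bound on $\xi$ and the lower bound on $\zeta^-$ in (A.2). Applying the maximal inequality to the increments after round $n_1$ gives these two bounds with probability at least $1-\exp(-M^\chi)\ge1/2$.

The last assertion follows from $n_1\le C_\beta M^{1/(1-p)}$. ∎

## B Reduction to two recursions

**B.1. The upper recursion.** Let $h_i$ be the least integer $h\ge0$ for which player $i$ is $(+,2^hM)$-reliable. It is almost surely finite. Set
$$H_i=[M,2^{h_i}M)\ \cup\ \big([M,\infty)\setminus P_i^+\big).$$
We call $[M,2^{h_i}M)$ the *fresh* part of $H_i$. For $i\le0$, put $h_i=0$ and $H_i=\varnothing$.

Reliability gives $|D_i|_t\le|H_i|_t+t^a/(2+2w)$. By the definition of $P^+_{i+1}$ and the second condition of reliability,
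$$t\in H_{i+1}\text{ is not fresh}\ \Longrightarrow\ (1+w)|H_i|_t>t-t^a, \tag{B.1}$$
$$t_n\notin H_i\ \Longrightarrow\ z_{i,n}\ge t_n^a/4. \tag{B.2}$$

*Proof of Proposition 1.* With full information, take $M_0$ such that $(1+w)\psi(M_0)\le1/2$. By induction, every argument of $\psi$ is at least $M$ and every signal is at least $1/2$. So $z_{i,n}\ge t_n/2$, and (1) gives (2).

With noisy feedback, (B.1) shows by induction that each $H_i$ is bounded. Hence $z_{i,n}\ge t_n-\frac34t_n^a-\mathcal O(1)$ for large $n$. With probability at least $1-N\exp(-M^\chi)$ we have $h_1=\dots=h_N=0$. In that case (B.1) makes $H_1,\dots,H_N$ empty, and $z_{i,n}\ge t_n-\frac34t_n^a\ge t_n/4$ for all $n$. ∎

For a given $N$, define the finite set of *bad positions*
$$\mathcal B=\bigcup_{i\le N}\{i-h_i+1,\dots,i\}\subseteq\mathbb Z .$$

**Lemma B.1.** *There is $q=q(M)$, tending to $0$ as $M\to\infty$, such that $\mathbb P(S\subseteq\mathcal B)\le q^{\#S}$ for all $N$ and all finite $S\subseteq\mathbb Z$. Moreover, $\mathbb P(\mathcal B\text{ meets }(-\infty,-K])\to0$ as $K\to\infty$, uniformly in $N$ and $M\ge M_0$.*

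*Proof.* For $h\ge1$, Lemma A.1(a) gives
$$\mathbb P(h_i\ge h\mid\mathcal G_{i-1})\le\exp(-(2^{h-1}M)^\chi)\le q_0^{h^2},\qquad q_0=\exp(-cM^\chi).$$
If $S\subseteq\mathcal B$, then each $j\in S$ has some $k_j\ge1$ with $h_{j+k_j-1}\ge k_j$. Fix the numbers $k_j$. Those that refer to the same player are distinct, so their sum is at most the square of their maximum. By successive conditioning, this choice has probability at most $\prod_jq_0^{k_j}$. Summing over all choices gives the claim with $q=q_0/(1-q_0)$.

The last probability in the statement is at most $\sum_{i\ge1}q_0^{(i+K)^2}$. ∎

**B.2. The lower recursion.** Fix $\beta\ge2$ and a nonempty finite set $S$ of players, called *seeds*. For $i\ge\min S$, let $s(i)$ be the last seed not after $i$, and put $T_i=2^{i-s(i)}M$. Let $F(S)$ be the event that

- every player $i\ge\min S$ is $(-,T_i)$-reliable, and
- $[M,\beta M]\subseteq D_s$ for every seed $s$.

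On $F(S)$, let $L_i=P_i^-\cap[T_i,\infty)$, with $[M,\beta M]$ added if $i$ is a seed. Then $|D_i|_t\ge|L_i|_t-t^a/(2+2w)$. Hence, for $i\ge\min S$,
$$t\ge T_{i+1}\ \text{ and }\ (1+w)|L_i|_t\ge t+t^a\ \Longrightarrow\ t\in L_{i+1}, \tag{B.3}$$
$$i\notin S\ \text{ and }\ t_n\in L_i\ \Longrightarrow\ z_{i,n}\le-t_n^a/4. \tag{B.4}$$
In the situation of (B.4), $\|X_{i,n}-x_i^*\|_1\ge1$.

**Lemma B.2.** *(a) $\mathbb P(F(S)\mid\mathcal G_{\min S-1})\ge(\pi/2)^{\#S}$.*

*(b) Let $S\subseteq\mathbb Z$ have minimum $0$ and maximum $d$. Let $I$ consist of $K$ consecutive positive integers, and put $k=\lceil\log_2K\rceil$. The probability that $F(j+S)$ fails for all $j\in I$ is at most*
$$\exp\Big(-(\pi/2)^{\#S}\Big\lfloor\frac K{d+k+1}\Big\rfloor\Big)+o(1),$$
*where $o(1)\to0$ as $K\to\infty$, uniformly in $S$, $I$ and $M\ge M_0$.*

*Proof.* (a) Condition on the players in order. Each seed contributes a factor of at least $\pi$. The non-seeds following a given seed contribute at least $\prod_{l\ge1}(1-\exp(-(2^lM)^\chi))\ge1/2$.

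(b) Try values $j\in I$ spaced $d+k+1$ apart. Call a trial successful if the requirements of $F(j+S)$ hold for players $j,\dots,j+d+k$. By (a), each trial succeeds with probability at least $(\pi/2)^{\#S}$, given the earlier trials. The probability that some trial fails one of its remaining requirements is at most $K\sum_{l>k}\exp(-2^{l\chi})=o(1)$. ∎

## C Proof of the main theorems

Let $w=1$. We rescale time by setting
$$\tilde H_i=\frac{H_i}{2^iM},\qquad \tilde L_i=\frac{L_i}{2^iM},\qquad e_i(u)=(2^{i+1}M)^{a-1}u^a\quad(i\in\mathbb Z).$$
Each $e_i$ is increasing. For large $M_0$, summing a geometric series gives
$$\sum_{l\ge i}e_l(u)\le u/16\quad\text{whenever }u\ge2^{-i-1}. \tag{C.1}$$
We have $\tilde H_i\subseteq[2^{-i},\infty)$, with fresh part $[2^{-i},2^{h_i-i})$. Substituting $t=2^{i+1}Mu$ in (B.1) and (B.3) gives
$$u\in\tilde H_{i+1}\text{ is not fresh}\ \Longrightarrow\ |\tilde H_i|_{2u}>u-e_i(u), \tag{C.2}$$
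$$|\tilde L_i|_{2u}\ge u+e_i(u)\ \Longrightarrow\ u\in\tilde L_{i+1}. \tag{C.3}$$
Implication (C.3) holds on $F(S)$, provided that $u\ge2^{-s}$ for some seed $s\le i$.

**C.1. The upper bound.** Let $\omega=1/\kappa=\log_23$. We define *linked* subsets of $\mathbb Z$ recursively. Singletons are linked. If $S$ and $S'$ are linked and
$$0<\min S'-\max S\le16\min\{\#S,\#S'\}^\omega, \tag{C.4}$$
then $S\cup S'$ is linked.

**Lemma C.1.** *A linked set of size $k$ has diameter at most $16(k^\omega-k)$. The number $a_k$ of linked sets of size $k$ with minimum $0$ is at most $2^{10(k-1)}k^{-4}$.*

*Proof.* Both claims hold for $k=1$. For $k_1\le k_2$ we have
$$2k_1^\omega+k_2^\omega\le(k_1+k_2)^\omega,$$
because $(1+s)^\omega-s^\omega$ is increasing and equals $2$ at $s=1$. The diameter bound follows by induction.

A linked set of size $k\ge2$ with minimum $0$ is determined by the shapes of its two parts and the gap between them. Since $\omega<2$, induction gives
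$$a_k\le2\sum_{l\le k/2}16\,l^2a_la_{k-l}\le32\cdot2^{10(k-2)}(k/2)^{-4}\sum_{l\ge1}l^{-2}\le2^{10(k-1)}k^{-4}.\qquad∎$$

Start from the singletons of $\mathcal B$. While two current sets satisfy (C.4), replace them by their union and delete all current sets lying between them. This ends with linked subsets of $\mathcal B$, which we call *clusters* and index from left to right by $\nu$.

Let cluster $\nu$ have size $k_\nu$, convex hull $[x_\nu,y_\nu]$ and diameter $\ell_\nu=y_\nu-x_\nu$. The hulls cover $\mathcal B$. For $\nu<\nu'$ and $k=\min\{k_\nu,k_{\nu'}\}$,
$$x_{\nu'}-y_\nu>16k^\omega,\qquad\min\{\ell_\nu,\ell_{\nu'}\}\le16(k^\omega-k). \tag{C.5}$$
Call cluster $\nu$ *active at $i$* if $x_\nu\le i<y_\nu+2^{\ell_\nu+3}$. It is active at no more than $2^{\ell_\nu+4}$ integers.

**Lemma C.2.** *For $0\le i\le N$, the set $\tilde H_i$ is contained in the union of the intervals $[2^{-y_\nu-1},2^{2-x_\nu}]$ over the clusters active at $i$.*

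*Proof.* Let $m_{\nu,i}$ be the sum of $2^{2-x_{\nu'}}$ over the clusters $\nu'>\nu$ active at $i$. We group these clusters by $k=\min\{k_\nu,k_{\nu'}\}$. The distances $x_{\nu'}-y_\nu$ are distinct integers, so (C.5) gives
$$\sum_{i:\ \nu\text{ active}}m_{\nu,i}\le\sum_{\nu'>\nu}2^{6-x_{\nu'}+\min\{\ell_\nu,\ell_{\nu'}\}}\le2^{6-y_\nu}\sum_{k\ge1}2^{1-16k}\le\frac{2^{-y_\nu}}{16}. \tag{C.6}$$

For each cluster, dropping the index $\nu$, define for $i\ge x$
$$A_i=2^{-y}-\sum_{y\le l<i}\big(m_l+e_l(2^{-y})\big),$$
$$B_i=2^{1-x}+\sum_{x\le l<i}e_l(2^{3-x})-(i-y)^+\,2^{-y-1}.$$
By (C.1), $B_i\le2^{2-x}-(i-y)^+2^{-y-1}$. In particular, $B_i>0$ implies that the cluster is active at $i$. By (C.1) and (C.6), $A_i-m_i\ge2^{-y-1}$ while the cluster is active.

It therefore suffices to show that $\tilde H_i$ is covered by the intervals $[A_i,B_i]$ of the active clusters. We use induction on $i$, starting from $\tilde H_0=\varnothing$.

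*Fresh points.* If $h_i>0$, the consecutive positions $i-h_i+1,\dots,i$ lie in a single hull $[x,y]$, by (C.5). That cluster is active at $i$. It satisfies $A_i=2^{-y}\le2^{-i}$ and $B_i\ge2^{1-x}\ge2^{h_i-i}$. So the fresh part is covered for every $i$.

*Other points.* Let $u\in\tilde H_{i+1}$ be non-fresh. Then $u\ge2^{-i-1}$, so $e_i(u)\le u/16$, and $|\tilde H_i|_{2u}>0$ by (C.2). Among the clusters active at $i$ whose intervals meet $[0,2u]$, take the one of smallest index. The others contribute measure at most $m_i$. Hence
$$u-e_i(u)<m_i+\min\{2u,B_i\}-A_i. \tag{C.7}$$

First, (C.7) gives $u-e_i(u)<B_i-2^{-y-1}$. Thus $u\le2^{3-x}$, and then
$$u<B_i-2^{-y-1}+e_i(2^{3-x})\le B_{i+1}.$$
In particular $B_{i+1}>0$, so the cluster is active at $i+1$.

Second, if $u\ge2^{-y}$, then $u\ge A_{i+1}$. Otherwise $2^{-i-1}\le u<2^{-y}$ forces $i\ge y$, and (C.7) gives
$$u>A_i-m_i-e_i(2^{-y})=A_{i+1}.\qquad∎$$

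*Proof of the upper bound in Theorem 1.* Let $R=\log_2(t_n/M)$, and suppose that $t_n\in H_i$. By Lemma C.2, some cluster satisfies
$$x-2\le i-R\le y+1,\qquad i<y+2^{\ell+3}.$$
So $R\le\ell+2+2^{\ell+3}\le2^{\ell+4}$. If the cluster has size $k$, Lemma C.1 gives $\ell+4\le16k^\omega$. Therefore
$$k\ge k_*:=\big(\tfrac1{16}\log_2R\big)^\kappa.$$

Given $k$, the left endpoint $x$ has at most $16k^2$ possible values. Choose $M_0$ so that $q\le2^{-11}$. By Lemmas B.1 and C.1,
$$\mathbb P(t_n\in H_i)\le\sum_{k\ge k_*}16k^2a_kq^k\le\sum_{k\ge k_*}2^{-k}\le2^{1-k_*}.$$
With (B.2) and (1), this yields $\mathcal E_{i,n}\le2^{2-k_*}+Ct_n^{-a}$, which implies the stated bound. ∎

**C.2. The lower bound.** Take $\beta=2^{10}$ and work on $F(S)$. For integers $x<y$, say that player $i$ *covers* $[x,y]$ if $[2^{-y},2^{-x}]\subseteq\tilde L_i$. Each seed $s$ covers $[s-10,s]$.

**Lemma C.3** (Persistence). *Suppose that $i$ covers $[x,y]$, that $y-x\ge3$, and that $y\le s\le i$ for some seed $s$. Then $i+k$ covers $[x+1,y-1]$ for $0\le k\le2^{y-x-3}$.*

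*Proof.* Put $A=2^{-y}$ and $B=2^{-x}$, and define
$$A_k=A+\sum_{l<k}e_{i+l}(2A),\qquad B_k=B-2kA-\sum_{l<k}e_{i+l}(B),$$
with sums over $l\ge0$. By (C.1), $A_k\le9A/8$ and $B_k\ge B/2$ for $k\le B/(8A)$. We show by induction that $[A_k,B_k]\subseteq\tilde L_{i+k}$.

Let $u\in[A_{k+1},B_{k+1}]$ and write $e=e_{i+k}$. If $u\le2A$, then $u-e(u)\ge A_{k+1}-e(2A)=A_k$. If $u>2A$, then $u-e(u)\ge15u/16\ge A_k$. Also $B_k-A_k\ge B_{k+1}+e(B)\ge u+e(u)$. Hence
$$|\tilde L_{i+k}|_{2u}\ge\min\{2u,B_k\}-A_k\ge u+e(u),$$
and (C.3) applies. ∎

**Lemma C.4** (Merging). *Let $x<y\le y'$ be integers, with $y'+1\le s\le i$ for some seed $s$. Suppose that each player $i+k$ with $0\le k\le2^{y'-y+2}$ covers both $[x,y]$ and $[y',y'+1]$. Then one of these players covers $[x,y'+1]$.*

*Proof.* Put $A=2^{-y'-1}$, $A'=2^{-y}$ and $B'=2^{-x}\ge2A'$. By assumption, $[A,2A]\cup[A',B']\subseteq\tilde L_{i+k}$ for $k\le2A'/A$. Define
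$$U_0=A',\qquad U_{k+1}=\min\{A',\,U_k-A+e_{i+k}(A')\}.$$
By (C.1), $U_k\le17A'/16-kA$. So there is a first index $k_1\le2A'/A$ with $U_{k_1}\le2A$.

We claim that $[U_k,B']\subseteq\tilde L_{i+k}$ for all $k\le k_1$. Assume this for some $k<k_1$, and let $u\in[U_{k+1},A')$. Then $u\ge U_k-A+e_{i+k}(A')$. Since $U_k>2A$, we have $U_k\le2u\le B'$. Therefore
$$|\tilde L_{i+k}|_{2u}\ge A+(2u-U_k)\ge u+e_{i+k}(u),$$
and (C.3) proves the claim. At $k=k_1$, the intervals $[A,2A]$ and $[U_k,B']$ together contain $[A,B']$. ∎

We now define the Cantor patterns. Let
$$\ell_m=5\cdot3^m+5,\qquad\sigma_m=2\ell_m-8,\qquad S_0=\{0\},\qquad S_{m+1}=S_m\cup(\sigma_m+S_m).$$
Then $\#S_m=2^m$ and $d_m:=\max S_m=5(3^m-1)+2m$. Put
$$y_m=d_m-m,\qquad\rho_0=0,\qquad\rho_{m+1}=2^{\ell_m-3}.$$
These numbers satisfy $\ell_{m+1}=3\ell_m-10$ and $y_{m+1}=y_m+\sigma_m-1$. Since $\ell_m\ge10$,
$$d_m,\ \sigma_m\le2\ell_m\le2^{\ell_m-5},\qquad d_m\le\rho_m\le2^{\ell_m-5}. \tag{C.8}$$

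**Lemma C.5.** *If $j+S_m\subseteq S$, then on $F(S)$ every player $i$ with $\rho_m\le i-j\le\rho_{m+1}$ covers*
$$[\,j+y_m-\ell_m+1,\ j+y_m-1\,].$$

*Proof.* By Lemma C.3, it suffices to find a player in $[j+d_m,j+\rho_m]$ who covers $[j+y_m-\ell_m,j+y_m]$. For $m=0$, the seed $j$ does.

Assume the lemma for $m$, and let $j+S_{m+1}\subseteq S$. Write $\ell=\ell_m$ and $y=j+y_m$. Apply the lemma to $j+S_m$ and to $j+\sigma_m+S_m$. By (C.8), every player in $[j+2^{\ell-4},j+2^{\ell-3}]$ covers both
$$[y-\ell+1,\ y-1]\qquad\text{and}\qquad[y+\ell-7,\ y+2\ell-9].$$
The gap between these intervals is $\ell-6$. The seed $j+d_{m+1}$ lies between $y+2\ell-9$ and $j+2^{\ell-4}$. So Lemma C.4 applies, and one of these players covers
$$[y-\ell+1,\ y+2\ell-9]=[\,j+y_{m+1}-\ell_{m+1},\ j+y_{m+1}\,].$$
This player lies in $[j+d_{m+1},j+\rho_{m+1}]$, as required. ∎

We undo the rescaling. On $F(j+S_m)$, a player $i$ with $\rho_m<i-j\le\rho_{m+1}$ is not a seed, and
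$$\big[\,2^{i-j-y_m+1}M,\ 2^{i-j-y_m+2}M\,\big]\subseteq L_i. \tag{C.9}$$

*Proof of the lower bound in Theorem 1.* Let $R=\lfloor\log_2(t_n/M)\rfloor$. Take the least $m$ with $R-1+y_m\le\rho_{m+1}$. For large $n$ we have $m\ge1$, and minimality gives
$$R-1+y_m\ge R-1+y_{m-1}>\rho_m .$$
By (C.8), $R\ge2^{\ell_{m-1}-4}$. It follows that $3^m\le\ell_{m-1}-4\le\log_2R$ and $y_m\le6\ell_{m-1}\le R$.

For $i\ge2R$, put $j=i-(R-1+y_m)\ge1$. On $F(j+S_m)$, (C.9) gives $t_n\in L_i$. By (B.4) and Lemma B.2(a),
$$\mathcal E_{i,n}\ge(\pi/2)^{2^m}\ge(\pi/2)^{(\log_2R)^\kappa}.\qquad∎$$

**C.3. Proof of Theorem 2.** Put $K=\lceil\sqrt N\rceil$.

*Upper bound.* By Lemma B.1, with probability tending to $1$, every bad position exceeds $-K$. Lemma C.2 then gives $H_i\subseteq[0,2^{N+K+2}M]$ for all $i\le N$. After this time, (B.2) and (1) place every player within tolerance, provided that $N$ is large. So $\log_2\tau_{n_N^*}\le N+o(N)$.

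*Lower bound.* Choose $m$ with $\rho_m<N-K\le\rho_{m+1}$. Then $3^m\le\log_2N$, so $\#S_m\le(\log_2N)^\kappa$ and $y_m\le d_m=\mathcal O(\log N)$.

For fixed $M$, this gives $(\pi/2)^{\#S_m}=N^{-o(1)}$. The same holds in Model 3 with $p<1$ and $M\le(\log N)^{(1-p)/6}$. Indeed, Lemma A.1(b) then gives $\log(1/\pi)=\mathcal O((\log N)^{1/3})$, and $\kappa+1/3<1$.

By Lemma B.2(b), with probability tending to $1$, the event $F(j+S_m)$ holds for some $1\le j\le K$. Apply (C.9) to the player $i=j+N-K\le N$. For large $N$, the interval in (C.9) is longer than $\gamma$, so it contains some $t_n$. By (B.4), the player is outside tolerance in round $n$. Hence
$$\log_2\tau_{n_N^*}\ge N-K-y_m=N-o(N).\qquad∎$$

## D Unequal payoffs

We prove Theorem 3. Let $\bar w=\max\{w,1/w\}>1$. Choose $\mu\in(2,1+\bar w)$, and then $\beta=2^l$ so large that
$$\lambda:=\frac{1-1/\beta}{\mu}>\frac1{1+\bar w},\qquad(1+w)(1-1/\beta)>1+\frac w2 .$$
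If $B\ge\beta A\ge0$ and $t\in[2A,\mu B]$, then $t-A\ge t/2$ and $B-A\ge\lambda t$. Since $\lambda<1/2$,
$$|[A,B)|_t\ge\lambda t. \tag{D.1}$$
Let $\mathcal K_n$ be the set of integers $k\ge1$ with $2^k\le t_n/M<\mu^k$. For large $n$, it consists of at least $c\log t_n$ consecutive integers, none larger than $\log_2t_n$.

*The case $w>1$.* Here $(1+w)\lambda>1$. For large $M_0$, we have $(1+w)\lambda t\ge t+t^a$ for all $t\ge M$. On $F(\{j\})$, induction using (D.1) and (B.3) gives
$$[2^kM,\ \mu^k\beta M]\subseteq L_{j+k}\qquad(k\ge0).$$
Let $i>\log_2t_n$. By Lemma B.2(b), the event $F(\{i-k\})$ holds for some $k\in\mathcal K_n$ with probability tending to $1$, uniformly in $i$. On that event $t_n\in L_i$, so (B.4) and (1) give $\|X_{i,n}-x_i^*\|_1\ge2-Ct_n^{-a}$.

*The case $w<1$, upper bound.* Here $(1+w)(1-\lambda)<1$. For large $M_0$, we have $(1+w)(1-\lambda)t\le t-t^a$ for all $t\ge M$. By (D.1) and (B.1), if $H_i$ avoids $[A,B)$ and $B\ge\beta A$, then all points of $H_{i+1}$ in $[2A,\mu B)$ are fresh.

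Suppose that the block $\{j-l+1,\dots,j\}$ avoids $\mathcal B$, where $j\le N$. The players of this block have no fresh points, and $H_{j-l}$ avoids $[0,M)$. So $H_j$ avoids $[0,\mu^lM)$, which contains $[M,\beta M)$. Since $j\notin\mathcal B$, we also have $h_{j+k}\le k$ whenever $j+k\le N$. By induction, $H_{j+k}$ avoids $[2^kM,\mu^k\beta M)$.

Thus, if $t_n\in H_i$, the block ending at $i-k$ meets $\mathcal B$ for every $k\in\mathcal K_n$. At least $\lfloor\#\mathcal K_n/l\rfloor$ of these blocks are pairwise disjoint. Choose $M_0$ so that $lq\le1/2$. Lemma B.1 gives
$$\mathbb P(t_n\in H_i)\le(lq)^{\lfloor\#\mathcal K_n/l\rfloor}\le t_n^{-c}$$
for large $n$. The bound on $\mathcal E_{i,n}$ follows from (B.2) and (1).

*The case $w<1$, lower bound.* Let $k=\lceil\log t_n/\log(1+w/2)\rceil$ and $i>k$. Take the seeds $S=\{i-k,\dots,i-1\}$ and work on $F(S)$.

Suppose that $s\in S$ and $[M,B]\subseteq L_s$, with $B\ge\beta M$. For $t\in[\beta M,(1+w/2)B]$ and large $M_0$,
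$$(1+w)|L_s|_t\ge\frac{(1+w)(1-1/\beta)}{1+w/2}\,t\ge t+t^a.$$
Since $T_{s+1}\le2M\le\beta M$, (B.3) puts all these times in $L_{s+1}$. If $s+1$ is a seed, then $L_{s+1}$ also contains $[M,\beta M]$.

By induction, $L_i$ contains $[\beta M,(1+w/2)^k\beta M]$, and hence contains $t_n$ for large $n$. By (B.4) and Lemma B.2(a),
$$\mathcal E_{i,n}\ge(\pi/2)^k\ge\tau_n^{-C}.\qquad∎$$
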